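# On Transitive $(u,v)$-Geometric Structures and their Spectral Generators

Claude

*Autonomous unpublished manuscript*

**Abstract** — Two coordinate mappings $u,v$ form a geometric structure, and so carry conformal divergences, when $u\circ v^{-1}$ is the gradient of a convex generator. This relation is not transitive, because a composition of gradients is rarely a gradient. We determine when it becomes an equivalence relation on a convex cone of generators. The generators are assumed $C^\infty$ on all of $\mathbb R^d$, with positive definite Hessian and bijective gradient. We prove that every such cone is spectral: its gradients apply scalar functions to the normal coordinates of one fixed isoparametric submanifold. With the known classification of these submanifolds, this yields a complete list. It includes the eigenvalue calculus of Euclidean Jordan algebras, the singular value calculus of matrices, and families built from Clifford systems, infinitely many of which come from no group of isometries. For real-analytic generators, we reach the same conclusion, up to a change of origin, for any convex class that contains the square loss and in which compositions of two gradients are gradients.

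## 1 Introduction

A divergence used for clustering involves two choices, a generator and a coordinate system. The $(u,v)$-geometric structure of Zhang and Amari [2], [3] ties them together by requiring $u\circ v^{-1}=\nabla\varphi$. Nock, Nielsen and Amari [1] built conformal divergences on this structure and showed that their left population minimizers are weighted $u$-means. To fit a divergence to data, one would like a large family of coordinate mappings, any two of which can serve as $u$ and $v$.

This is a question about transitivity. Lemma 6 of [1] shows that the geometric structure relation is reflexive and symmetric, and that transitivity requires certain Hessians to commute. Quadratic forms with common eigenvectors are given there as an example, and convex groups of generators are suggested as a setting in which to learn the structure. The problem of finding these groups was not addressed.

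They have to be special. Positive definite matrices generate all matrices of positive determinant [4], and on a closed manifold, optimal transport maps generate all diffeomorphisms isotopic to the identity [5]. Families of gradients that do behave well under composition are useful in several fields. They give Wasserstein barycenters in closed form [6] and convex signal classes after a transport transform [7]. They also make federated averaging a gradient method [8]. The usual examples are separable and radial maps [6] and functions of matrices [3]. Convex spectral functions have been studied in the wider setting of symmetric spaces [9]. To our knowledge, none of this work proves a converse.

In this paper, we prove one. For generators defined on all of $\mathbb R^d$, our contributions are:

- a proof that every convex cone of smooth generators on which the relation is an equivalence is spectral (Theorem 1), with no analyticity or symmetry assumed;
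- the same conclusion for convex classes of analytic generators containing the square loss, assuming only that compositions of two gradients are gradients (Theorem 2);
- the characterization of the analytic functions for which two steps of gradient descent form a gradient field for all small step sizes (Corollary 1);
- the list of all spectral classes (Lemma 2), which we read off from the published classification of isoparametric submanifolds [11]–[17].

For a cubic form, the hypothesis of Corollary 1 is the Jordan identity. The results can therefore be read as a nonlinear version of the theorem of Jordan, von Neumann and Wigner [10], in which no product is given in advance.

Section 2 contains definitions and Section 3 describes the spectral classes. Section 4 states that they are exhaustive. Section 5 discusses consequences and the hypotheses, and Section 6 concludes. Proofs are in the Appendix (Section 7).

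## 2 Definitions

Smooth means $C^\infty$, and $J_X$ is the Jacobian of a vector field $X$. A *generator* is a smooth function $\varphi:\mathbb R^d\to\mathbb R$ with positive definite Hessian and bijective gradient, taken up to an additive constant. The square loss has generator $q(x)=\|x\|^2/2$.

A *coordinate mapping* is a diffeomorphism of $\mathbb R^d$. Following [1], we write $(u,v)_\varphi$ when $u\circ v^{-1}=\nabla\varphi$. Given a positive function $g$, the associated conformal divergence is
$$D^v_{\varphi,g}(x:y)=g(y)\big[\varphi(v(x))-\varphi(v(y))-\langle v(x)-v(y),u(y)\rangle\big].$$

**Definition 1.** A *transitive cone* is a set $\mathcal S$ of generators, closed under sums and positive multiples, such that "$(u,v)_\varphi$ for some $\varphi\in\mathcal S$" is an equivalence relation on coordinate mappings.

The last condition says exactly that $\{\nabla\varphi:\varphi\in\mathcal S\}$ is a group under composition.

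Let $M\subset\mathbb R^d$ be a connected submanifold of codimension $k$, possibly a point. Suppose it has an orthonormal normal frame $n_1,\dots,n_k$ which is *parallel*, meaning that the derivatives of the $n_i$ along $M$ are tangent to $M$. The maps $dn_i$ are then commuting symmetric operators on each tangent space. A common eigenvector $w$ determines a vector $\nu\in\mathbb R^k$ by
$$dn_i(w)=\nu_i\,w\qquad(1\le i\le k).\tag{1}$$
$M$ is *isoparametric* if these vectors $\nu$ and their multiplicities are the same at all points.

Suppose also that $M$ is compact and that $\|p\|$ is constant on $M$. Every $x\in\mathbb R^d$ can then be written as
$$x=\sum_i t_i\,n_i(p),\qquad p\in M,\ t\in\mathbb R^k,\tag{2}$$
by choosing $p$ to maximize $\langle x,\cdot\rangle$ on $M$. Let $M_t$ be the set of points (2) with a given $t$. The hyperplanes $\nu^\perp\subset\mathbb R^k$ are called *focal*. For isoparametric $M$ we use the following results of Terng [11], [12, Ch. 6].

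- **(T1)** The reflections in the focal hyperplanes generate a finite group $W$. The sets $M_t$ and $M_{t'}$ are equal if $t'\in Wt$, and disjoint otherwise.
- **(T2)** Every $W$-invariant polynomial in $t$ is a polynomial in $x$.
- **(T3)** $M$ splits as a product according to the irreducible factors of $W$.
- **(T4)** Any complete isoparametric submanifold is the product of a Euclidean space and a compact isoparametric submanifold lying in a sphere.

## 3 On generators: separable, radial and spectral

Separable maps apply scalar functions to coordinates, radial maps apply one to the norm, and matrix functions apply one to eigenvalues. The next definition covers all three.

**Definition 2.** A *spectral system* is a compact isoparametric $M$, on which $\|p\|$ is constant, together with a parallel frame in which every focal hyperplane has the form $t_i=0$ or $t_i=\pm t_j$. A smooth map $f(t)=(f_1(t_1),\dots,f_k(t_k))$ is *admissible* if it commutes with $W$. We then set
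$$f\Big[\sum_i t_i\,n_i(p)\Big]=\sum_i f_i(t_i)\,n_i(p).\tag{3}$$

**Lemma 1.** *For admissible $f$ and $h$, formula (3) defines a smooth gradient field on $\mathbb R^d$, and $f[h[x]]=(f\circ h)[x]$. The fields for which every $f_i$ is an increasing diffeomorphism of $\mathbb R$ are the gradients of a transitive cone.*

(Proof in Appendix, Subsection 7.1.) We call this cone the *spectral class* of the system.

The least familiar examples come from the hypersurfaces of Ferus, Karcher and Münzner [15]. Let $P_0,\dots,P_m$ be symmetric matrices on $\mathbb R^{2l}$ with $P_iP_j+P_jP_i=2\delta_{ij}I$, where $m\ge1$ and $l>m+1$. Put
$$\rho=\Big(\sum_i\langle P_ix,x\rangle^2\Big)^{1/2},\qquad x_\pm=\frac12\Big(x\pm\frac1\rho\sum_i\langle P_ix,x\rangle P_ix\Big).$$
For an odd scalar function $f$, formula (3) is the smooth extension of
$$f[x]=f(\|x_+\|)\frac{x_+}{\|x_+\|}+f(\|x_-\|)\frac{x_-}{\|x_-\|}.\tag{4}$$
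For infinitely many of these Clifford systems, $M$ is not an orbit of any group of isometries [15].

**Lemma 2.** *Up to orthogonal transformations and signed permutations of the frame, the spectral systems are the orthogonal sums of the blocks in Table 1. An admissible map applies one scalar function in each block.*

(Proof in Appendix, Subsection 7.2.)

| Group | Space | Coordinates $t_i$ | Function |
|---|---|---|---|
| trivial | $\mathbb R$ | $x$ | any |
| $A_1$ | $(s,y)\in\mathbb R\oplus\mathbb R^m$, $m\ge2$ | $(s\pm\Vert y\Vert)/\sqrt2$ | any |
| $A_{k-1}$, $k\ge3$ | Hermitian $k\times k$ matrices over $\mathbb R,\mathbb C,\mathbb H$, or over $\mathb b O$ if $k=3$ | eigenvalues | any |
| $B_1$ | $\mathbb R^m$, $m\ge2$ | $\Vert x\Vert$ | odd |
| $D_2$ | $(y,z)\in\mathbb R^a\oplus\mathbb R^b$, $a,b\ge2$ | $(\Vert y\Vert\pm\Vert z\Vert)/\sqrt2$ | odd |
| $B_k$ ($k\ge2$), $D_k$ ($k\ge3$) | isotropy representation of an irreducible symmetric space with this Weyl group, e.g. rectangular matrices | coordinates of a Cartan subspace as in Definition 2, e.g. singular values | odd |
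| $B_2$ | $\mathbb R^{2l}$ with a Clifford system | $\Vert x_\pm\Vert$, or $(\Vert x_+\Vert\pm\Vert x_-\Vert)/\sqrt2$ | odd |

**Table 1.** Blocks of spectral systems. The first three rows are the simple Euclidean Jordan algebras.

## 4 Exhaustivity of spectral classes

### 4.1 Case of smooth generators

**Theorem 1.** *Every transitive cone on $\mathbb R^d$ is contained in a spectral class.*

(Proof in Appendix, Subsection 7.3.)

By (T2), the sets $M_t$ are algebraic. So closure under sums, scaling and composition forces a global algebraic structure on generators that are only assumed smooth. The main difficulty is that a smooth generator may be quadratic on large open sets, and there is no analytic continuation to carry information across them.

The proof decomposes each point along the joint eigenspaces of the Hessians, and shows that the pieces can be rescaled independently. The indecomposable pieces form compact submanifolds of the unit sphere, which play the part of primitive idempotents. A maximal orthogonal family of them is the frame $n_i$.

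### 4.2 Case of analytic generators

For analytic functions, neither scaling nor closure under composition has to be assumed, and the functions need not be convex.

**Theorem 2.** *Let $\mathcal S$ be a convex set of real-analytic functions on $\mathbb R^d$ containing $q$. Suppose that $\nabla\varphi\circ\nabla\phi$ is a gradient for all $\varphi,\phi\in\mathcal S$. Then there are a point $x_0$ and a spectral system such that every $\varphi\in\mathcal S$ satisfies*
$$\nabla\varphi(x_0+x)=x_0+f[x]$$
*for some admissible $f$.*

(Proof in Appendix, Subsection 7.4.) The step of that proof which shows that the principal curvatures are constant is a version of known results on analytic transnormal maps [18], [19].

Charles and Rush [8] study which gradient fields remain gradients under iteration. Theorem 2 settles the analytic case of the version in which the step size may vary.

**Corollary 1.** *For a real-analytic $a:\mathbb R^d\to\mathbb R$, the following are equivalent:*

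1. *$(\mathrm{Id}-\eta\nabla a)\circ(\mathrm{Id}-\eta\nabla a)$ is a gradient for all $\eta$ in some interval $(0,\eta_0)$;*
2. *every finite composition of maps $\mathrm{Id}-\eta_j\nabla a$, with $\eta_j\in\mathbb R$, is a gradient;*
3. *$\nabla a(x_0+x)=f[x]$ for some point $x_0$, some spectral system and some admissible $f$.*

(Proof in Appendix, Subsection 7.5.)

## 5 Discussion

**Population minimizers** — Let $u=f[\cdot]$ and $v=h[\cdot]$ come from a spectral class. They form a geometric structure with $\nabla\varphi=(f\circ h^{-1})[\cdot]$. By Lemma 1 of [1], the left population minimizer of $D^v_{\varphi,g}$ on a sample $x_1,\dots,x_N$ is
$$f^{-1}\left[\frac{\sum_j g(x_j)\,f[x_j]}{\sum_j g(x_j)}\right].$$
By Theorem 1, all pairs $(u,v)$ equivalent to $\mathrm{Id}$ under a transitive cone are of this kind. Learning the structure within such a cone therefore amounts to learning at most $d$ increasing functions of one variable.

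**Optimal transport** — Gradients of generators are optimal maps for the quadratic cost. Theorem 1 thus describes the convex cones of smooth optimal diffeomorphisms of $\mathbb R^d$ that are groups. Each spectral class is an admissible family of deformations in the sense of [6]. We have not seen the families (4) used in that context.

**The role of the hypotheses** — Let $d\ge2$. If $k\ge2$ and some $f_i'\not\equiv1$, then the Jacobian of $f[\cdot]$ differs from $I$ on an unbounded set. So a spectral map whose Jacobian differs from $I$ on a nonempty bounded set is radial. This shows that the next two groups are not spectral about any origin.

*The group property alone is not enough.* Let $\varphi\ne q$ be a generator with $\varphi-q$ supported in the unit ball, and let $T$ be a translation of length 3. For $m\ge1$, the map $(T\circ\nabla\varphi)^m$ is $T^m$ composed with copies of $\nabla\varphi$ having disjoint supports, so it is a gradient. Hence $T\circ\nabla\varphi$ generates a group of gradients.

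*Convexity without scaling is not enough in the smooth case.* Let $t$ be the distance to a non-spherical solid ellipsoid. Consider the maps $x\mapsto x+(f(t)-t)\nabla t$, where $f$ is a compactly supported diffeomorphism of $(0,\infty)$. They compose as the functions $f$ do, so they form a convex group of gradients. Thus scaling cannot be dropped from Theorem 1, nor analyticity from Theorem 2.

**Other domains** — Our theorems concern generators on all of $\mathbb R^d$. We do not classify transitive classes on proper subdomains, or classes of finite smoothness.

## 6 Conclusion

For convex cones of smooth generators on $\mathbb R^d$, the $(u,v)$-geometric structure relation is an equivalence only within the spectral classes assembled from Table 1. The separable, radial and matrix structures in common use belong to this list, as do the Clifford structures. For analytic functions, a condition on two gradient steps already forces the same form.

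## References

[1] R. Nock, F. Nielsen and S.-i. Amari, "On conformal divergences and their population minimizers," *IEEE Trans. Inform. Theory*, vol. 62, 2016; arXiv:1311.5125.

[2] J. Zhang, "Divergence function, duality, and convex analysis," *Neural Computation*, vol. 16, 2004.

[3] S.-i. Amari, "Information geometry of positive measures and positive-definite matrices: decomposable dually flat structure," *Entropy*, vol. 16, 2014.

[4] C. S. Ballantine, "Products of positive definite matrices. III," *J. Algebra*, vol. 10, 1968.

[5] M. Abdelgalil and T. T. Georgiou, "A Ballantine-type factorization of diffeomorphisms," arXiv:2609.06180, 2026.

[6] E. Boissard, T. Le Gouic and J.-M. Loubes, "Distribution's template estimate with Wasserstein metrics," *Bernoulli*, vol. 21, 2015.

[7] A. Aldroubi, S. Li and G. K. Rohde, "Partitioning signal classes using transport transforms for data analysis and machine learning," *Sampl. Theory Signal Process. Data Anal.*, vol. 19, 2021.

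[8] Z. Charles and K. Rush, "Iterated vector fields and conservatism, with applications to federated learning," *Proc. ALT*, 2022.

[9] A. S. Lewis, "Convex analysis on Cartan subspaces," *Nonlinear Anal.*, vol. 42, 2000.

[10] P. Jordan, J. von Neumann and E. Wigner, "On an algebraic generalization of the quantum mechanical formalism," *Ann. of Math.*, vol. 35, 1934.

[11] C.-L. Terng, "Isoparametric submanifolds and their Coxeter groups," *J. Differential Geom.*, vol. 21, 1985.

[12] R. S. Palais and C.-L. Terng, *Critical Point Theory and Submanifold Geometry*, Lecture Notes in Math. 1353, Springer, 1988.

[13] G. Thorbergsson, "Isoparametric foliations and their buildings," *Ann. of Math.*, vol. 133, 1991.

[14] É. Cartan, "Sur des familles remarquables d'hypersurfaces isoparamétriques dans les espaces sphériques," *Math. Z.*, vol. 45, 1939.

[15] D. Ferus, H. Karcher and H.-F. Münzner, "Cliffordalgebren und neue isoparametrische Hyperflächen," *Math. Z.*, vol. 177, 1981.

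[16] T. E. Cecil, Q.-S. Chi and G. R. Jensen, "Isoparametric hypersurfaces with four principal curvatures," *Ann. of Math.*, vol. 166, 2007.

[17] Q.-S. Chi, "Isoparametric hypersurfaces with four principal curvatures, IV," *J. Differential Geom.*, vol. 115, 2020.

[18] M. M. Alexandrino, "Integrable Riemannian submersion with singularities," *Geom. Dedicata*, vol. 108, 2004.

[19] E. Heintze, X. Liu and C. Olmos, "Isoparametric submanifolds and a Chevalley-type restriction theorem," in *Integrable Systems, Geometry, and Topology*, AMS, 2006.

[20] G. W. Schwarz, "Smooth functions invariant under the action of a compact Lie group," *Topology*, vol. 14, 1975.

## 7 Appendix

### 7.1 Proof of Lemma 1

The function $F(t)=\sum_i\int_0^{t_i}f_i$ is $W$-invariant, so it is a smooth function of finitely many invariant polynomials [20]. By (T1) and (T2), it defines a smooth function of $x$. Off the focal hyperplanes, (2) is a local diffeomorphism that sends tangent vectors of $M$ to vectors orthogonal to the $n_i(p)$. The gradient is therefore given by (3) there, and everywhere by continuity. The composition rule follows from (3).

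Admissible maps made of increasing diffeomorphisms form a group and a convex cone. Hence the corresponding fields form a group and a convex cone of diffeomorphisms. Their Jacobians are symmetric and stay invertible along the segment to $\mathrm{Id}$, so they are positive definite. ∎

### 7.2 Proof of Lemma 2

Join $i$ to $j$ when $t_i=t_j$ or $t_i=-t_j$ is focal. By (T3), the system splits according to the connected components of this graph.

In a component of size $k$, change signs along a spanning tree so that $W$ contains all permutations. The group is then $A_{k-1}$, $D_k$ or $B_k$. Admissibility says that the $f_i$ coincide, and in the last two cases that they are odd.

In type $A$, the fixed line of $W$ splits off, and $D_2$ is the product of two groups of rank one. The irreducible factors are known:

- In rank one they are spheres.
- In rank two they are isoparametric hypersurfaces of spheres with three or four principal curvatures. With three, they are the isospectral sets of traceless Hermitian $3\times3$ matrices over the reals, complex numbers, quaternions or octonions [14]. With four, they are of Clifford type or are orbits of isotropy representations [16], [17].
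- In rank at least three they are principal orbits of isotropy representations of irreducible symmetric spaces [13]. In type $A$ these representations are the traceless Hermitian matrices over $\mathbb R,\mathbb C,\mathbb H$.

Conversely, all these submanifolds are isoparametric with the stated groups [12], [15]. ∎

### 7.3 Proof of Theorem 1

Let $\mathcal H$ be the group of gradients of the cone. Let $\mathcal V$ be the closure of its linear span under locally uniform convergence of all derivatives. The fields in $\mathcal V$ are gradients, and $X\circ h\in\mathcal V$ for $X\in\mathcal V$ and $h\in\mathcal H$.

Differentiate $X\circ(\mathrm{Id}+sh)$ at $s=0^+$. By linearity and continuity, $J_XY\in\mathcal V$ for all $X,Y\in\mathcal V$. The Jacobian of this field is $\partial_YJ_X+J_XJ_Y$, where $\partial_Y$ is the derivative in the direction $Y$. The first term is symmetric, so the second is too. Hence the matrices $J_X(x)$ commute at each $x$.

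Iterating, and approximating $\psi\in C^\infty(\mathbb R)$ by polynomials, we also get
$$\psi(J_Y)X\in\mathcal V.\tag{5}$$
Here we use the standard fact that $\psi(A)$ is a smooth function of the symmetric matrix $A$, and depends continuously on $\psi$ in the $C^\infty$ topologies.

**Orbits.** Let $\mathcal A_x$ be the algebra generated by the $J_X(x)$. The identity $J_X(h(x))=J_{X\circ h}(x)J_h(x)^{-1}$, applied to $h$ and $h^{-1}$, shows that $\mathcal A_x$ is constant on the orbit $O_x=\mathcal Hx$.

This orbit is a convex cone spanning $L(x)=\{X(x):X\in\mathcal V\}$, so it has an interior point in $L(x)$. The group acts transitively on it by homeomorphisms. By invariance of domain, $O_x$ is open in $L(x)$. Note also that $L(x)\supset\mathcal A_xx$.

**Characters.** For a linear form $\chi$ on $\mathcal V$, put
$$E_\chi(x)=\{w:\ J_X(x)w=\chi(X)w\ \text{ for all }X\in\mathcal V\}.$$
Call $\chi$ a *character* at $x$ if this space is nonzero. These joint eigenspaces are orthogonal and span $\mathbb R^d$. The nonzero projections of $x$ on them are the *components* of $x$, and they lie in $L(x)$.

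For $\mu>0$ let $\chi^\mu(X)=\chi(\mu^{-1}X(\mu\,\cdot))$. Then $E_{\chi^\mu}(\mu x)=E_\chi(x)$ and $(\chi^\mu)^\lambda=\chi^{\mu\lambda}$. The limit $\chi^0$ as $\mu\to0$ exists because the fields are smooth at the origin.

Call $\chi$, or a component with character $\chi$, *active* if $\chi^\mu$ is not constant in $\mu$. The limit $\chi^0$ is inactive. If $\chi^\mu=\chi$ for some $\mu\ne1$, then $\chi=\chi^0$. So $\mu\mapsto\chi^\mu$ is injective for active $\chi$.

**Rescaling components.** Let $x$ have components $x_1,\dots,x_m$ with characters $\chi_1,\dots,\chi_m$. For $\mu\in[0,\infty)^m$ put $x(\mu)=\sum\mu_jx_j$. Call $\mu$ *good* if
$$x_j\in E_{\chi_j^{\mu_j}}(x(\mu))\quad\text{for all }j.$$
This is a closed condition. Each equation $\chi_i^{\mu_i}=\chi_j^{\mu_j}$, $i\neq j$, defines either the empty set or a hyperplane in $(0,\infty)^m$. Call these hyperplanes *walls*, and the connected components of their complement *chambers*.

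**Lemma 3.** *If a chamber contains a good point, all its points are good, and the joint eigenspace containing $x_j$ is the same throughout it.*

*Proof.* It suffices to show that the neighbors of a good point off the walls are good and lie in the same orbit. Replacing $x$ by $x(\mu)$, we may take that point to be $(1,\dots,1)$. Let $P_j$ be the projection on $E_{\chi_j}(x)$.

For nearby $\mu$, both $x(\mu)$ and $\mu_jx$ belong to $O_x$, and so does the segment between them. Its direction lies in $\ker P_j$, and $J_X$ commutes with $P_j$ along it. Hence $P_jX(x(\mu))=P_jX(\mu_jx)$. Differentiating in $\mu_j$ gives $J_X(x(\mu))x_j=\chi_j^{\mu_j}(X)x_j$. ∎

For bounded $\psi$, the trajectory through $x$ of the field $y\mapsto\psi(J_Y(y))y$ is therefore $x(\mu(s))$, where
$$\dot\mu_j=\psi\big(\chi_j^{\mu_j}(Y)\big)\mu_j,\qquad\mu_j(0)=1.\tag{6}$$
Indeed, this curve meets no wall. If $\chi_j=\chi_i^\alpha$, then $\alpha\mu_j$ and $\mu_i$ solve the same scalar equation with different initial values.

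To cross walls we need a local analysis. Let $e$ be an active component of $x$, with character $\chi$, and let $E=E_\chi(x)$. For $Y\in\mathcal V$ put $b(\mu)=\chi^\mu(Y)$. Then $b'(1)=\chi(Y')$, where $Y'(y)=J_Y(y)y-Y(y)$. This is nonzero for some $Y$, since otherwise $\chi^\mu$ would be constant.

Take a generic $Y$, rescale it and add a multiple of $\mathrm{Id}$, so that
$$b(1)=0,\qquad b'(1)=1,\qquad\ker J_Y(x)=E.$$
Choose $\eta>0$ such that $J_Y(x)$ has no nonzero eigenvalue in $[-2\eta,2\eta]$, and such that $b$ maps an interval $I\ni1$ diffeomorphically onto $(-2\eta,2\eta)$. Call a character $\chi'$, or its component, *near* if $|\chi'(Y)|<\eta$.

On a small ball $U$ around $x$, no eigenvalue of $J_Y$ has modulus in $[\eta,2\eta]$, and the near eigenspaces have total dimension $\dim E$. Every near character on $U$ also satisfies $\chi'(Y')>0$, so it is active.

**Lemma 4.** *For $U$ small enough, the following hold.*

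*(i) If $y\in U$ has exactly one near component, and its character is $\chi$, then $\dim E_\chi(y)=\dim E$.*

*(ii) Every small $w\in E$ can be written as $w=\sum\sigma_ic_i$ with $\sum c_i=e$, in such a way that the near components of $x+w$ are the $(1+\sigma_i)c_i$, with characters $\chi^{1+\sigma_i}$. The other components and their characters are those of $x$.*

*(iii) The decomposition of $-w$ is $\sum(-\sigma_i)c_i$.*

*Proof.* Let $\psi(s)=s$ on $[-\eta,\eta]$, with support in $(-2\eta,2\eta)$. The field $Z(y)=\psi(J_Y(y))y$ belongs to $\mathcal V$ by (5). For $\mu$ close to 1 we have $Z(\mu x)=\mu b(\mu)e$, so $\chi(Z)=1$. After shrinking $U$, the matrix $J_Z$ has at least $\dim E$ positive eigenvalues on $U$.

Let $y$ be as in (i). Then $Z(y)=0$. By the unstable manifold theorem, there is a submanifold $Q\ni y$ of dimension at least $\dim E$ whose backward trajectories stay in $U$ and converge to $y$.

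Take $z\in Q$. By (6), the components of $z$ that are not near stay fixed along its trajectory. Each near component $z_i$, with character $\chi_i$, tends to $m_iz_i$ for some $m_i\ge0$. The limit $\chi_i^{m_i}$ is a near character at $y$, hence active, so $m_i>0$.

This expresses $y$ as an orthogonal sum of nonzero joint eigenvectors. The hypothesis on $y$ then forces $\chi_i^{m_i}=\chi$ for all $i$. Therefore
$$z-y=\sum(1-m_i)z_i\in E_\chi(y).$$
Since $\dim E_\chi(y)\le\dim E\le\dim Q$, these dimensions are equal, and $Q$ is a neighborhood of $y$ in $y+E_\chi(y)$. This proves (i). Taking $y=x$, $c_i=m_iz_i$ and $1+\sigma_i=1/m_i$ proves (ii).

The characters stay near along the trajectory, so $1+\sigma_i\in I$. For an integer $a\ge0$, choose $\psi_a$ supported in $(-2\eta,2\eta)$ such that $\psi_a(b(\mu))=(\mu-1)^a/\mu$ whenever $\mu\in I$ and $|b(\mu)|\le\eta$. The smooth field $Z_a(y)=\psi_a(J_Y(y))y$ satisfies
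$$Z_a(x+w)=\sum\sigma_i^a\,c_i.$$
By Lemma 3, $Z_a(x+sw)=s^aZ_a(x+w)$ for $0<s\le1$. By Taylor's formula, $Z_a(x+w)$ is a homogeneous polynomial of degree $a$ in $w$. Hence $Z_a(x-w)=\sum(-\sigma_i)^ac_i$ for every $a$. These moments determine the decomposition of $-w$, which proves (iii). ∎

If $\dim E\ge2$, taking $w\notin\mathbb Re$ in (ii) gives a point with more active components. We call this *splitting* $e$.

**Lemma 5.** *For every $x$, every $\mu\in[0,\infty)^m$ is good.*

*Proof.* Take a boundary point of a good chamber that lies on exactly one wall, and let $x'$ be the corresponding point of $\mathbb R^d$. At $x'$, two rescaled components $w_1,w_2$ have merged into one active component.

For small $\sigma$ of the appropriate sign, $x'+\sigma w_1$ belongs to the good chamber. By Lemma 4(iii), the point $x'-\sigma w_1$ of the adjacent chamber is good. By Lemma 3, that whole chamber is good. All chambers are reached in this way, and their union is dense. ∎

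**Lemma 6.** *In the setting of Lemma 4, suppose that $E=\mathbb Re$. In a neighborhood of $x$, the near component is $t\,n$, where $t>0$ is smooth and $n=\nabla t$ is a unit vector. Its character, and each function $\langle X,n\rangle$ with $X\in\mathcal V$, depend only on $t$. The vector $n$ is constant along any path of rescalings that stays in this neighborhood.*

*Proof.* The near eigenspace is a line. Span it by a smooth unit field $n$ with $t(y)=\langle y,n(y)\rangle>0$. The last assertion follows from Lemma 5. In particular $J_nn=0$ and $\langle\nabla t,n\rangle=1$.

By (5), each field $\langle X,n\rangle n$ is locally a gradient. For $X=\mathrm{Id}$ this says that $A=n\nabla t^{\top}+tJ_n$ is symmetric. Since $An=n$ and $A^\top n=\nabla t$, we get $n=\nabla t$.

Now $\langle X,n\rangle\nabla t$ is a gradient, so $\langle X,n\rangle$ is a function of $t$ on any neighborhood where the level sets of $t$ are connected. The derivative of this function is the value of the character at $X$. ∎

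**Simple vectors.** Call a unit vector $c$ *simple* if $E_\chi(c)=\mathbb Rc$ for an active character $\chi$, which we denote by $\chi_c$. Let $\mathcal C$ be the set of simple vectors.

**Lemma 7.** *$\mathcal C$ is a submanifold, whose connected components may have different dimensions. Each of them is compact, and $\chi_c$ is constant on it. Put $N_c=(\mathbb Rc\oplus T_c\mathcal C)^\perp$.*

*(i) If a positive multiple of $c\in\mathcal C$ is a component of $y$, then the other components of $y$ lie in $N_c$.*

*(ii) If $\xi\in N_c$ and $\mu\ge0$, then $c\in E_{\chi_c^\mu}(\xi+\mu c)$, and*
$$X(\xi+\mu c)=X(\xi)+\Big(\int_0^\mu\chi_c^\lambda(X)\,d\lambda\Big)c.\tag{7}$$
*For all but finitely many $\mu>0$, the components of $\xi+\mu c$ are $\mu c$ and those of $\xi$, the latter with unchanged characters.*

*Proof.* Apply Lemma 6 at $c$. The segment from $y$ to $n(y)$ is a path of rescalings, so $n\circ n=n$ near $c$. The fixed points of $n$ are exactly the nearby simple vectors.

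At these points $J_n$ is a projection, so its rank is locally constant on them. The identity $J_n(y)=J_n(n(y))J_n(y)$ then shows that $n$ has constant rank near $c$. Thus $\mathcal C$ is locally a submanifold and $n$ is a submersion onto it. Since $t=1$ on $\mathcal C$, the character is locally constant.

If simple vectors with the same character $\chi$ converge to $c$, then $c\in E_\chi(c)$, and $c$ is simple by Lemma 4(i). This gives compactness.

Since $J_n$ is symmetric, its kernel along the fiber $n^{-1}(c)$ is the constant space $(T_c\mathcal C)^\perp$. So near $c$ this fiber coincides with $\mathbb Rc\oplus N_c$.

For (i), let $y_j$ be another component of $y$. By Lemma 5, $n(c+\varepsilon y_j)=c$ for small $\varepsilon>0$, so $y_j\in N_c$. For (ii), $c$ is a component of $c+\varepsilon\xi$ for small $\varepsilon>0$. Apply Lemma 5, rescaling $c$ by $\mu$ and the other components by $1/\varepsilon$. Formula (7) follows by integrating in $\mu$. ∎

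**Lemma 8.** *(i) Let $w$ be an active component of $y$ with character $\chi$ and $E_\chi(y)=\mathbb Rw$. If no component of $y$ has a character $\chi^\alpha$ with $\alpha>1$, then $w/\|w\|$ is simple.*

*(ii) A point $x$ has an active component if and only if $\langle x,c\rangle>0$ for some $c\in\mathcal C$.*

*Proof.* (i) The points $y_\varepsilon=w+\varepsilon(y-w)$, $0<\varepsilon\le1$, lie in one chamber, so $E_\chi(y_\varepsilon)=\mathbb Rw$. As $\varepsilon\to0$, the characters of the other components tend to inactive characters at $w$. Lemma 4(i) therefore applies at the point $w$ and gives $E_\chi(w)=\mathbb Rw$.

(ii) Suppose $\langle x,\cdot\rangle$ is positive somewhere on $\mathcal C$, and let $c$ maximize it on that connected component. Then $x=\xi+\mu c$ with $\xi\in N_c$ and $\mu>0$. By Lemma 7(ii), $x$ has a component with the active character $\chi_c^\mu$.

Conversely, suppose $x$ has an active component. After at most $d$ splittings we reach a point $y$ whose active components all have one-dimensional eigenspaces. Moreover $x$ is a positive combination of the components of $y$. One active component $w$ of $y$ satisfies (i), and $\langle x,w\rangle>0$. ∎

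**Maximal frames.** Put $V_1=\operatorname{span}\mathcal C$ and $V_0=V_1^\perp$, so that $V_0\subset N_c$ for every $c$. Let $r$ be the largest number of active components of a point. Call a point *full* if it has $r$ of them.

At a full point no splitting is possible, so the active components have one-dimensional eigenspaces. Multiplying one of them by a large factor gives another full point, to which Lemma 8(i) applies. So a full point has the form
$$\sum_{i\le r}t_ic_i+z,$$
where $t_i>0$, the $c_i$ are simple, and $z$ is the sum of the inactive components.

By Lemma 7(i), the vectors $\pm z$ and $c_j$ ($j\ne i$) lie in $N_{c_i}$. By Lemma 7(ii), adding generic positive multiples of the $c_i$ to $\pm z$ creates $r$ further active components. Hence neither $z$ nor $-z$ has an active component, and Lemma 8(ii) gives $z\in V_0$. In particular, full points of $V_1$ have no inactive component.

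Fix a full point of $V_1$. Consider the points of $V_1$ whose components have the same characters and the same lengths $t_i^*$. They form a compact set. By Lemma 6, this set is locally defined in $V_1$ by the equations $t_i=t_i^*$, where the gradients $n_i=\nabla t_i\in V_1$ are orthonormal.

Let $M$ be a connected component of this set. It is a compact submanifold of $V_1$ with normal frame $n_1,\dots,n_r$, and $p=\sum t_i^*n_i(p)$ on $M$. The frame is parallel, because $J_{n_i}$ is symmetric and $J_{n_i}n_j=0$ by Lemma 6.

Suppose that $-n_j(p)$ has an active component. By Lemma 7(ii), the point $-n_j+\sum_{i\ne j}t_in_i$ is a full point of $V_1$ for generic $t_i>0$. Hence $-n_j(p)$ is itself simple, and $n_i(p)\in N_{-n_j(p)}$ for $i\ne j$.

By Lemma 8(ii), the same then holds at every $p'$ with $\langle n_j(p),n_j(p')\rangle>0$, and hence on all of $M$. So for each $j$, either $-n_j$ is simple throughout $M$, with constant character, or it has no active component anywhere on $M$.

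**The global formula.** Let $X\in\mathcal V$ and $x=z+\sum_{i\le r}t_in_i(p)$, with $z\in V_0$ and $t\in\mathbb R^r$ arbitrary. Use (7) to remove, one at a time, the terms $t_in_i$ that are positive multiples of simple vectors.

The remainder $\xi$ is a sum of vectors with no active component, so by Lemma 8(ii) it has none. Therefore $J_X(\lambda\xi)\xi=J_X(0)\xi$ for $\lambda\ge0$, and
$$X(\xi)=X(0)+J_X(0)\xi.$$

Each simple $c$ is an eigenvector of $J_X(0)$, with eigenvalue $\chi_c^0(X)$. So these matrices preserve $V_0$. Complete the frame by a fixed orthonormal basis $n_{r+1},\dots,n_k$ of $V_0$ that diagonalizes them all.

The constant field $X(0)=\lim_{\lambda\to0}X(\lambda\,\cdot)$ belongs to $\mathcal V$. By Lemma 6, each $\langle X(0),n_i\rangle$ is constant on $M$. Hence so is $\langle X(0),p\rangle$, and $X(0)$ is normal to $M$.

Collecting these facts, we obtain
$$X\Big(\sum_{i\le k}t_in_i(p)\Big)=\sum_{i\le k}f_i(t_i)\,n_i(p)\qquad(p\in M,\ t\in\mathbb R^k).\tag{8}$$
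The functions $f_i$ depend on $X$ but not on $p$. They are smooth because $f_i(s)=\langle X(sn_i),n_i\rangle$. For each $i\le r$, the derivative $f_i'$ is nonconstant for some $X$.

**The submanifold $M$ is isoparametric.** Let $w$ and $\nu$ be as in (1). Then $\nu_i=0$ for $i>r$, and $\sum\nu_it_i^*=1$. Differentiating (8) along $w$ gives $\langle\nu,t\rangle J_Xw=\langle\nu,f(t)\rangle w$. So $\langle\nu,f(t)\rangle=0$ on $\nu^\perp$. Differentiating within this hyperplane,
$$f_i'(t_i)=f_j'(t_j)\qquad\text{for }t\in\nu^\perp\text{ and }\nu_i\nu_j\ne0.\tag{9}$$

If $\nu$ had three nonzero entries, $t_i$ and $t_j$ would vary independently and $f_i'$ would always be constant. So $\nu$ has at most two.

If it has two, then $f_i'(s)=f_j'(\alpha s)$ with $\alpha=-\nu_i/\nu_j$. For given $i,j$, at most one $\alpha$ of each sign is possible. Otherwise $f_i'$ would be invariant under a nontrivial dilation, and hence constant by continuity at 0.

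Thus only finitely many $\nu$ occur on $M$. Eigenvalues vary continuously and $M$ is connected, so $M$ is isoparametric.

**The focal hyperplanes.** By (8), a potential of $X$ is constant on each $M_t$, with value $\sum\int_0^{t_i}f_i$ up to a constant. By (T1) this function is $W$-invariant, so $f$ commutes with $W$.

Suppose $\nu$ has two nonzero entries $\nu_i,\nu_j$, and let $R$ be the reflection in $\nu^\perp$. Then $RJ_f(t)R=J_f(Rt)$ is diagonal. Choose $X$ and $t$ with $f_i'(t_i)\ne f_j'(t_j)$. It follows that $R$ exchanges the two coordinate axes, so $|\nu_i|=|\nu_j|$.

We have a spectral system, and (8) reads $X=f[\cdot]$ with $f$ admissible. If $X\in\mathcal H$, then each $f_i'>0$. Applying (8) to $X^{-1}$ shows that each $f_i$ is onto. This completes the proof of Theorem 1. ∎

### 7.4 Proof of Theorem 2

Let $\mathcal K=\{\nabla\varphi-\mathrm{Id}:\varphi\in\mathcal S\}$ and let $\mathcal W$ be its linear span. The hypothesis says that
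$$J_Y(x+X(x))\ \text{ commutes with }\ J_X(x)\tag{10}$$
for $X,Y\in\mathcal K$. The set $\mathcal K$ is convex and contains 0, so it has interior in the span of any finite subset of itself. By analyticity, (10) holds for all $X,Y\in\mathcal W$.

Replace $X$ by $sX$ and let $s\to0$. This shows that the unital algebra $\mathcal A_x$ generated by the $J_X(x)$ is commutative. Let $\Omega$ be the open dense set where its dimension is maximal. Locally on $\Omega$, its minimal projections $P_j(x)$ are smooth. Let $L(x)$ be the span of the spaces $\mathcal A_xY(x)$, $Y\in\mathcal W$.

**The projections are constant along $L$.** Fix $x\in\Omega$ and $X_0\in\mathcal W$ such that $J_{X_0}(x)$ generates $\mathcal A_x$. Take $X=s(X_0+\tau Y)$, with $s\ne0$ and $\tau$ small, and take $x'$ near $x$.

Then $J_X(x')$ generates $\mathcal A_{x'}$. By (10), the projections $P_j(x'+X(x'))$ and $P_j(x')$ commute. They are also close, so they are equal. Differentiating this equality in $\tau$ and in $x'$ gives
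$$dP_j(x+sX_0(x))\,[Y(x)]=0,\qquad dP_j(x+sX_0(x))\circ(I+sJ_{X_0}(x))=dP_j(x).$$
So $dP_j(x)$ annihilates $(I+sJ_{X_0}(x))^{-1}Y(x)$. Expanding in $s$, it annihilates $L(x)$.

**An algebra of gradient fields.** Let $\mathcal V$ be the space of analytic fields $Z$ on $\mathbb R^d$ such that $Z(x)\in L(x)$ and $J_Z(x)\in\mathcal A_x$ on $\Omega$. These fields are gradients, and $\mathcal W\subset\mathcal V$.

For $Y,Z\in\mathcal V$, the Jacobian of $J_YZ$ is $\partial_ZJ_Y+J_YJ_Z$. It lies in $\mathcal A_x$ by the previous step, so $J_YZ\in\mathcal V$. This has three consequences:

- the values of $\mathcal V$ span $L(x)$ on $\Omega$;
- $\langle Y,Z\rangle$ is the potential of a field in $\mathcal V$;
- by induction on $m$, every $d^mY(Z_1,\dots,Z_m)$ with $Z_i\in\mathcal V$ belongs to $\mathcal V$.

Choose $p_0\in\Omega$ where the values of $\mathcal V$ span a space of maximal dimension $k$. Choose $n_1,\dots,n_k\in\mathcal V$ whose values at $p_0$ form an orthonormal basis of $L(p_0)$ made of joint eigenvectors. Let $M$ be the connected component of $p_0$ in the common level set of all potentials of fields in $\mathcal V$.

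Inner products of these fields are constant on $M$, so the $n_i$ stay orthonormal there. Near any point of $M$, all potentials are therefore functions of those of the $n_i$. Thus $M$ is a closed submanifold with normal frame $n_i$, and each field of $\mathcal V$ restricts to a constant combination of the $n_i$. The frame is parallel because $\langle J_{n_i}w,n_j\rangle=\langle w,J_{n_i}n_j\rangle=0$ for tangent $w$.

Taylor expansion at $p\in M$ and analytic continuation now give, for $X\in\mathcal V$,
$$X\Big(p+\sum t_in_i(p)\Big)=\sum f_i(t)\,n_i(p),\tag{11}$$
with $f$ independent of $p$. In particular $L$ is constant near $p_0$ on the plane $p_0+L(p_0)$, and hence so are the $P_j$. So $J_f$ is diagonal near 0, and therefore everywhere. That is, $f_i$ depends only on $t_i$.

**The submanifold $M$ is isoparametric.** Differentiate (11) along a vector $w$ as in (1). This shows that $\langle\nu,f(t)\rangle=0$ whenever $\langle\nu,t\rangle=-1$.

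Let $\Delta(t)$ be the determinant of the $k$ vectors $f(t)$ attached to $X=n_1,\dots,n_k$. It is analytic, it equals 1 at the origin, and it vanishes on each hyperplane $\langle\nu,t\rangle=-1$. It has countably many zeros on each coordinate axis, so only countably many $\nu$ occur. By continuity, $M$ is isoparametric.

By (T4), $M=M'\times\mathbb R^l$, with $M'$ compact and contained in a sphere with some center $x_0$. Move the origin to $x_0$ and shift $t$ accordingly. Append a basis of $\mathbb R^l$ to the frame, with $f_i=0$ for the new indices. Then (11) becomes (8) for $M'$. As in Subsection 7.3, each $f$ commutes with $W$ and satisfies (9).

**The focal hyperplanes.** Call an index $i\le k$ *affine* if $f_i'$ is constant for every $X\in\mathcal V$. Suppose the support of $\nu$ contains a non-affine index. Then (9) shows that it contains no affine one, and the argument of Subsection 7.3 shows that $\nu^\perp$ has the required form.

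Otherwise, group the affine indices into classes having the same slope $\lambda(X)$ for every $X$. By (9), the support of $\nu$ lies in one class $B$. On these coordinates $f(t)=\lambda(X)t+\beta(X)$, and $\nu\perp\beta(X)$.

At the value of $t$ representing $M'$, the vectors $f(t)$ span $\mathbb R^B$. So the $\beta(X)$ span a subspace of codimension at most one, and at most one focal hyperplane belongs to $B$. Rotating the frame within $B$ makes it a coordinate hyperplane and preserves (8).

We have a spectral system with $X(x_0+x)=f[x]$ for all $X\in\mathcal K$. Adding the identity gives the statement. ∎

### 7.5 Proof of Corollary 1

Assertion 3 implies assertion 2 by Lemma 1, and 2 clearly implies 1. Assertion 1 says that the Hessians of $a$ at $x$ and at $x-\eta\nabla a(x)$ commute for $0\le\eta<\eta_0$. This is the hypothesis of Theorem 2 for $\mathcal S=\{q-\eta a:0\le\eta<\eta_0\}$, and the conclusion of that theorem gives assertion 3. ∎
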